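# Policy regions of POMDPs: A universality theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines which sets of beliefs can be the region where an action is optimal in a finite, infinite-horizon, discounted POMDP. For every number of states $n\ge2$ and every rational discount factor in $(0,1)$, they are exactly the closed sets that either omit a corner of the belief simplex or fill the simplex. For models with rational entries, they are exactly the effectively closed sets of this kind. The proof builds a rapidly mixing model in which a single reward parameter produces every pattern of $k$ closed regions covering the simplex, outside a small neighborhood of one corner. One consequence is a rational two-state POMDP, with all probabilities positive, that has no computable optimal policy. The results concern exactly optimal actions, not the approximation of values.

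## 1 Introduction

The geometry of finite-horizon planning in partially observable Markov decision processes (POMDPs) has been known since the 1970s [Sondik, 1971]. The value function is a maximum of finitely many α-vectors. So the *region* of an action, meaning the set of beliefs where it is optimal, is a finite union of polytopes. Much less is known for the infinite horizon, where structural theorems give convex regions or thresholds only under special assumptions.

Pineau *et al.* [2003] traced the difficulty of planning to two sources, the curse of dimensionality and the curse of history. They argued that the second can act even when there are few states. Their point-based value iteration (PBVI) keeps one α-vector for each of finitely many reachable beliefs, and relies on these vectors to choose actions everywhere else. Its error bound controls values. This leaves open how intricate the optimal policy itself can become when the dimension is fixed and only history is at work.

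We answer that question. Fix $n\ge2$ states and a rational discount factor, and allow any finite numbers of actions and observations. Then a region obeys just two laws: it is closed, and if it contains every corner of the simplex then it is the whole simplex. Rational data add a third, that a program can list boxes making up its complement. Every set obeying these laws occurs (Theorem 2). For example, a rational three-state POMDP can have a copy of the Mandelbrot set as a region.

The characterization follows from a universal model (Theorem 1). Once $n$, the discount, a number $k$ of actions of interest and a tolerance $\epsilon$ are fixed, its dynamics are fixed too, and only one reward parameter varies. That parameter can impose any $k$ closed regions that cover the simplex, at all beliefs giving probability at most $1-\epsilon$ to the first state. All probabilities in the model are positive, and the next state is almost independent of the current state and action.

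Such a model forgets quickly, so it may seem to have nowhere to store a computation. The storage is in the value function. Because belief updates contract, backups magnify small features of that function. The position of a narrow bump encodes a word. Magnifying the bump deletes the first letter, and trimming it by a maximization appends letters. These are the operations of a queue, and all configurations of a queue machine can sit side by side in one value function.

## 2 POMDPs and their policy regions

A POMDP has states $S=\{1,\dots,n\}$, finite sets of actions $A$ and observations $O$, an initial belief $b_0$, and a discount $\gamma\in(0,1)$. Action $a$ has a reward vector $R_a$ and a column-stochastic transition matrix $T_a$. The diagonal matrix $\Omega_{a,o}$ lists the probability of observation $o$ in each new state. Put $M_{a,o}=\Omega_{a,o}T_a$, so that $M_{a,o}b$ is the unnormalized updated belief. The POMDP is *rational* if all these data are rational.

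Let $\Delta$ be the belief simplex, with corners $e_1,\dots,e_n$. We extend functions on $\Delta$ to nonnegative vectors by $V(tb)=tV(b)$. Define

$$Q_V(b,a)=R_a\cdot b+\gamma\sum_{o}V(M_{a,o}b).\tag{1}$$

The optimal value function $V^*$ is the unique solution of $V=\max_aQ_V(\cdot,a)$ that is bounded on $\Delta$. It is convex and continuous. Writing $Q^*=Q_{V^*}$, the region of $a$ is $\{b\in\Delta:Q^*(b,a)=V^*(b)\}$. A policy is optimal from $b_0$ exactly when it chooses an optimal action after every history that it reaches with positive probability.

Use $b(2),\dots,b(n)$ as coordinates on $\Delta$. A *box* is a product of open intervals with rational endpoints. A set $C\subseteq\Delta$ is *effectively closed* if some program enumerates boxes whose union meets $\Delta$ in $\Delta\setminus C$. This notion does not depend on the choice of rational affine coordinates.

**Lemma 1** *Every region is closed, and a region containing all corners equals $\Delta$. In a rational POMDP every region is effectively closed.*

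**Proof:** The region of $a$ is the zero set of the continuous function $g=V^*-Q^*(\cdot,a)\ge0$, so it is closed.

In the rational case, $t$ steps of value iteration give a rational piecewise linear function $g_t$ and a rational bound $\eta_t\ge\|g-g_t\|_\infty$, with $\eta_t\to0$. For each $t$, list the boxes on whose intersection with $\Delta$ we have $g_t>\eta_t$. This condition is decidable by linear programming. The listed boxes avoid the region and cover its complement.

Now suppose that $a$ is optimal at every corner. Let $U(b)=\sum_sb(s)V^*(e_s)$. Convexity gives $U\ge V^*$. With $J=\max_\Delta(U-V^*)$,

$$\begin{aligned}
U(b)&=\textstyle\sum_sb(s)Q^*(e_s,a)&&a\text{ optimal at corners}\\
&\le R_a\cdot b+\gamma\textstyle\sum_oU(M_{a,o}b)&&V^*\le U,\ U\text{ linear}\\
&\le Q^*(b,a)+\gamma J&&\text{definition of }J\\
&\le V^*(b)+\gamma J.
\end{aligned}$$

So $J\le\gamma J$, and $J=0$. Every inequality is then an equality, and $a$ is optimal everywhere. ∎

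## 3 Computing inside a contraction

This section constructs a system of functional equations whose solution draws arbitrary open sets. Section 4 turns the system into a POMDP.

Put $m=n-1$ and $Y=[-1,1]^m$, and let $\|\cdot\|$ be the maximum norm. Fix an integer $k\ge1$ and a rational $\lambda\in(0,\frac14]$.

### 3.1 Networks and cells

A *gate* is a function built from its arguments by rational linear combinations and maxima. Gates are Lipschitz and positively homogeneous. Every gate is a difference of two maxima of rational linear forms, by induction using

$$\max(f-g,\ f'-g')=\max(f+g',\ f'+g)-(g+g').$$

A *network* has finitely many nodes $i$, each with a gate $\Phi_i$ and a rational *shift* $t_i\in\frac14Y$. Given $\theta\in[0,1]$ and $\beta>0$, its equations for $F=(F_i)$ are

$$F_i(y)=\beta\,\Phi_i\big(1,\ y,\ \theta,\ F(\lambda y+t_i)\big),\qquad y\in Y.\tag{2}$$

For $\beta$ below a bound that depends only on the network, the right side is a contraction. There is then a unique bounded solution.

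We encode words as small cubes. Each letter $d$ has a shift $t_d\in\frac14Y$ and a map $\phi_d(y)=\lambda^2y+t_d$, which sends $Y$ into $\frac5{16}Y$. A word $w=d_1\cdots d_l$ has the map $\phi_w=\phi_{d_1}\circ\dots\circ\phi_{d_l}$ and the open *cell* $Y_w=\phi_w(\operatorname{int}Y)$. There are two kinds of letters.

- The three *work letters* $0,1,\#$ have shifts $-\frac14,0,\frac14$ along the first axis. Their cubes $\phi_d(Y)$ are disjoint.
- There is one *address letter* for each shift in $\frac{\lambda^2}4\mathbb Z^m\cap\frac14Y$. Their cubes $\phi_d(\frac14Y)$ cover $\frac14Y$.

Iterating the covering shows that each point of $\frac14Y$ lies in the cell of an address word of every length. The diameters of these cells tend to zero.

### 3.2 A queue machine with disjoint configurations

Identify a stream of bits $x_1x_2\cdots$ with the number $\tau=\sum_j2x_j3^{-j}$. Then $\tau\le\frac13$ if $x_1=0$, and $\tau\ge\frac23$ if $x_1=1$. Deleting the first bit gives $3\tau-2x_1$.

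A *queue machine* has finitely many control states and rules. A configuration $(q,w,\tau)$ consists of a control state, a word and an unread stream. A rule requires a given control state and a given work letter at the front of the word. It deletes that letter, appends a given word $u$, and moves to a given control state. If $u$ is nonempty, the rule may also require a given first bit of the stream, which it then deletes.

Several rules may apply to one configuration. A *run* is any finite sequence of rule applications starting from $(q_0,\#0\#,\theta)$.

**Lemma 2** *There is a queue machine, with control states $\mathrm{out}_1,\dots,\mathrm{out}_k$, such that (i) and (ii) hold for every stream $\theta$, and (iii) holds as well.*

*(i) If a run ends in a control state that has a rule, its word begins with a work letter.*

*(ii) If a control state has a rule that appends a nonempty word, then distinct runs ending in that state have words with disjoint cells.*

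*(iii) Let $\mathcal P$ be any set of pairs $(i,u)$, with $1\le i\le k$ and $u$ a nonempty address word. For some stream $\theta$, a run reaches $\mathrm{out}_i$ with word $u$ exactly when $(i,u)\in\mathcal P$. From a program enumerating $\mathcal P$, one can compute such a $\theta$ that is rational.*

**Proof:** Take a universal Turing machine that reads a self-delimiting program from the stream and executes it, allowing it to read further bits. The program can *announce* a pair $(i,u)$. The Turing machine then enters a special state, with $i$ and $u$ written on a reserved track of its tape.

Any set $\mathcal P$ is announced by a program that reads the characteristic sequence of $\mathcal P$ from the stream. An enumerable set needs only a program followed by zeros, which gives a rational $\theta$.

The queue machine has one deterministic *main* computation. Its words have the form

$$w_1\#w_2\#w_3,\qquad w_1,w_2,w_3\in\{0,1\}^*,\qquad |w_1|+|w_3|+1=|w_2|.$$

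If $w_1$ is nonempty, a step deletes its first bit and appends one bit. Otherwise, a step deletes $\#$ and appends $00\#$, giving $w_2\#w_300\#$. Both steps preserve the form. The first decreases $|w_1|$ and preserves $|w_2|$, while the second increases $|w_2|$. Hence the pair $(|w_1|,|w_2|)$ never repeats.

These steps rewrite two blocks of bits in alternating left-to-right passes, and each block gains two trailing zeros after its pass. Leave one block filled with zeros. In the other, store the Turing machine's configuration, using a fixed-length code in which blanks are zeros.

A finite control can perform one Turing machine step in one pass by writing with a bounded delay. This moves the right end of the stored configuration by a bounded number of bits. A fixed number of idle passes before each step supplies that room, and idle passes also make room for the initial configuration. Every main step appends a letter, so it may read the stream.

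At an announcement, when a pass over the stored configuration is about to begin, the word is $w_1\#w_2\#$. Here we allow one extra rule, which starts a deterministic *side* computation with its own control states. In its copying states, it deletes $w_1$, records $i$, and appends the address letters of $u$ as it decodes them. It appends nothing else. In its erasing states, it deletes $\#w_2\#$ and appends nothing. It ends with word $u$ in state $\mathrm{out}_i$, which has no rules. This gives (i) and (iii).

Only main states and copying states append letters. In those states, call the prefix ending at the second $\#$ the *stem*. Distinct main runs have distinct stems, because $(|w_1|,|w_2|)$ never repeats. So do distinct runs ending in copying states: $|w_2|$ identifies the side computation, and the remaining length of $w_1$ identifies its step.

No stem is a proper prefix of another. Two distinct stems therefore first differ at a pair of work letters. Words beginning with them have disjoint cells, which proves (ii). ∎

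### 3.3 Simulating the machine

**Lemma 3** *There is a network, with distinguished components $G_1,\dots,G_k$, and a bound $\beta_0>0$ with the following property. For all open sets $U_1,\dots,U_k\subseteq\mathbb R^m$ there is $\theta\in[0,1]$ such that, for every $\beta\in(0,\beta_0)$ and $y\in\frac14Y$,*

$$G_i(y)\ge0,\qquad G_i(y)>0\iff y\in U_i.$$

*From programs enumerating boxes with unions $U_i$, one can compute such a $\theta$ that is rational. The shifts of the network include $0$ and every $t_d$.*

**Proof:** Write $[z]_c=\max(-c,\min(z,c))$, applied coordinatewise. For $y\in\mathbb R^m$ and real $\tau$, define

$$h_0(y)=\max\big(0,\min(1,2-2\|y\|)\big),\qquad h(y,\tau)=\big(h_0(y),\ [y]_{h_0(y)/2},\ [\tau]_{h_0(y)}\big).$$

All coordinates of $h$ lie in $[-1,1]$, and there are three cases.

- If $\|y\|\le\frac12$ and $\tau\in[0,1]$, then $h(y,\tau)=(1,y,\tau)$.
- If $\frac12<\|y\|<1$, then $h(y,\tau)$ is a positive multiple of some $(1,y',\tau')$ with $\|y'\|=\frac12$.
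- If $\|y\|\ge1$, then $h(y,\tau)=0$.

The *signal* of a word and a stream is $\sigma_{w,\tau}(y)=h(\phi_w^{-1}y,\tau)$. It vanishes outside $Y_w$, and its first coordinate is positive on $Y_w$.

*Deleting a letter.* For work letters $d\ne d'$, we have on $Y$

$$\sigma_{dw,\tau}\circ\phi_d=\sigma_{w,\tau},\qquad\sigma_{d'w,\tau}\circ\phi_d=0.\tag{3}$$

*Appending letters.* Let rule $r$ append a nonempty word $u$. Define

$$f_r(y,\tau)=\begin{cases}h(\phi_u^{-1}y,\tau)&\text{if }r\text{ reads no bit},\\ \big[h(\phi_u^{-1}y,\,3\tau-2x)\big]_{g_x(\tau)}&\text{if }r\text{ requires the bit }x,\end{cases}$$

where $g_0(\tau)=\max(0,2-3\tau)$ and $g_1(\tau)=\max(0,3\tau-1)$. The function $g_x$ is at least $1$ on streams beginning with $x$, and is $0$ on all other streams.

Replace each constant term in the expression for $f_r$ by the same multiple of a new first argument. This gives a vector of gates $\Psi_r$ with $\Psi_r(1,y,\tau)=f_r(y,\tau)$. The function $f_r$ vanishes whenever $\|y\|\ge\frac12$, for every real $\tau$. Homogeneity and the three cases above therefore give

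$$\Psi_r(h(y,\tau))=f_r(y,\tau)\qquad(y\in\mathbb R^m,\ \tau\in[0,1]).$$

Substituting $\phi_w^{-1}y$ for $y$, we get for every stream $\tau$

$$\Psi_r\circ\sigma_{w,\tau}=\begin{cases}\sigma_{wu,\tau'}&\text{if }r\text{ accepts }\tau\text{ and leaves the stream }\tau',\\0&\text{otherwise.}\end{cases}\tag{4}$$

If $u$ is empty, let $\Psi_r$ be the identity. Then (4) still holds.

*The network.* Use a vector of nodes $X_q$ with shift $0$ for each control state $q$. Use a vector $Z_{q,d}$ with shift $t_d$ for each control state and each letter of either kind. Let $q(r)$ and $d(r)$ be the state and letter required by rule $r$. The equations are

$$\begin{aligned}
Z_{q,d}(y)&=\beta X_q(\lambda y+t_d),\\
X_q(y)&=\beta\,\mathbf 1_{q=q_0}\,\sigma_{\#0\#,\theta}(y)+\beta\sum_{r\text{ leading to }q}\Psi_r\big(Z_{q(r),d(r)}(\lambda y)\big).
\end{aligned}$$

They have the form (2). Eliminating $Z$ gives

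$$X_q=\beta\,\mathbf 1_{q=q_0}\,\sigma_{\#0\#,\theta}+\beta^2\sum_{r\text{ leading to }q}\Psi_r\circ X_{q(r)}\circ\phi_{d(r)}.\tag{5}$$

When $\theta$ is a stream, we claim that the solution is

$$X_q=\sum_{\text{runs }\pi\text{ ending in some }(q,w,\tau)}\beta^{2|\pi|+1}\,\sigma_{w,\tau}.\tag{6}$$

The number of runs grows at most exponentially with their length $|\pi|$. So the series converges uniformly for $\beta$ below a bound independent of $\theta$.

Substitute (6) into the term of (5) for rule $r$. By Lemma 2(i) and (3), composition with $\phi_{d(r)}$ keeps exactly the runs whose word begins with $d(r)$, and deletes that letter. Next, $\Psi_r$ acts term by term. This is clear if it is the identity. Otherwise, Lemma 2(ii) shows that at most one term is nonzero at each point, and $\Psi_r$ is homogeneous.

By (4), the term for $r$ is therefore the part of (6) made of runs whose last rule is $r$. The first term of (5) supplies the empty run. Uniqueness of the bounded solution proves (6).

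Let $G_i$ be the first coordinate of $X_{\mathrm{out}_i}$. Write $U_i$ as the union of a list of boxes. Apply Lemma 2(iii) to the pairs $(i,u)$ such that $Y_u$ lies inside a box on the $i$th list. These pairs are enumerable when the lists are. By (6), $G_i$ is nonnegative, and is positive exactly on the union of these cells. That union lies in $U_i$. It contains $U_i\cap\frac14Y$, because each point of $\frac14Y$ lies in arbitrarily small address cells. ∎

## 4 A universal POMDP

Fix rational $\gamma,\epsilon\in(0,1)$. A backup can add values but cannot subtract them. We therefore represent each node of the network as the difference between the values on two small patches of the simplex. The constants are chosen in the order $c$, $\lambda$, the network, $\rho$, $\beta$. None depends on $\theta$.

### 4.1 Transitions and zones

The *odds* of a nonzero vector $v\ge0$ are $v(1)/(v(2)+\dots+v(n))$. Choose a rational interior belief $c$ with odds $\kappa=10/\epsilon$. Choose a convex open neighborhood $\mathcal N$ of $c$ in the interior of $\Delta$, with $L_1$ diameter at most $\epsilon$ and all odds in $(\frac45\kappa,\frac54\kappa)$. Then choose a rational $\lambda\in(0,\frac14]$ so small that every column of the invertible matrix

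$$P=\lambda I+(1-\lambda)c\mathbf 1^\top$$

lies in $\mathcal N$. Take the network of Lemma 3 for this $\lambda$.

Give each node $i$ two *rails*, $(i,+)$ and $(i,-)$. Number the rails $j=1,2,\dots$, and let $t_j$ denote the shift of the node of rail $j$. For a small rational $\rho>0$, set

$$E(y)=c+\rho^2\sum_{l=1}^my_l(e_{l+1}-e_1),\qquad D_j=\operatorname{diag}(1+j\rho,1,\dots,1).$$

The odds on $D_jE(Y)$ form a closed interval $I_j$ within $O(\rho^2)$ of $(1+j\rho)\kappa$. For small $\rho$, these intervals are disjoint and lie in $(\kappa/2,2\kappa)$. Also $E(Y)\subseteq\mathcal N$.

The matrix $P_j=\lambda I+(E(t_j)-\lambda c)\mathbf 1^\top$ has column sums $1$ and satisfies $P_jE(y)=E(\lambda y+t_j)$. Define $N_j$, a diagonal matrix $K_j$, and $T_j$ by

$$N_j=P_jD_j^{-1},\qquad\mathbf 1^\top K_j=\mathbf 1^\top D_jP_j^{-1},\qquad T_j=K_jN_j.$$

Then $T_j$ has column sums $1$. As $\rho\to0$, we have $P_j\to P$, $K_j\to I$ and $T_j\to P$. Fix $\rho$ small enough that, in addition, each $K_j$ has positive diagonal and each column of $T_j$ lies in $\mathcal N$. Then $N_j$ is a positive matrix, and

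$$N_jD_jE(y)=E(\lambda y+t_j).\tag{7}$$

We use the following disjoint *zones*, each defined by a closed interval of odds.

| Zone | main | low | rail $j$ | high |
|---|---|---|---|---|
| Odds | $[0,\kappa/10]$ | $[\kappa/5,\kappa/2]$ | $I_j$ | $[2\kappa,\infty]$ |

The main zone contains every belief with $b(1)\le1-\epsilon$. There are rational linear forms $L_z$, one per zone, such that

$$L_z(b)\ge L_{z'}(b)+1\qquad\text{for beliefs }b\text{ in zone }z,\text{ and }z'\ne z.\tag{8}$$

To obtain them, take a convex piecewise linear function of $b(1)$ with one kink inside each gap between zones, and scale up its pieces.

Let $\iota(b)=\frac14(b(2),\dots,b(n))$, which maps $\Delta$ into $\frac14Y$. For the main, low and high zones $z$, put $K_z=I$, and let $T_z=N_z$ be the matrix sending each belief $b$ to $E(\iota b)$.

Finally, choose finitely many further rational diagonal matrices with positive diagonal, called *exits*. We require that the normalized images of $E(\frac14Y)$ under the exits cover

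$$\Delta_\epsilon=\{b\in\Delta:b(s)\ge\epsilon\text{ for all }s\}.$$

This is possible by compactness, because $E(\frac14Y)$ is a neighborhood of $c$ and diagonal matrices carry $c$ to any interior belief. Let $\mathcal J$ index the rails and exits together. For an exit $j$, write $D_j$ for its matrix and put $L_j=0$.

### 4.2 Actions, observations and rewards

Write each gate as $\Phi_i=\Phi_i^+-\Phi_i^-$, where $\Phi_i^\pm$ are maxima of linear forms. Take a rational $\Lambda>1$ exceeding the absolute values of all their coefficients. Each action $a$ belongs to a zone, and has a linear form $\ell_a$ and coefficients $c_{aj}\ge0$ for $j\in\mathcal J$.

- The low and high zones each have one action, with $\ell_a=0$ and all $c_{aj}=0$.
- Rail $j=(i,\pm)$ has one action for each linear form $f(1,y,\theta)+\sum_{i'}g_{i'}F_{i'}$ in $\Phi_i^\pm$. The identity $\ell_a(D_jE(y))=f(1,y,\theta)$ determines its form. Its coefficients are $\Lambda+g_{i'}$ on rail $(i',+)$, $\Lambda-g_{i'}$ on rail $(i',-)$, and $\Lambda$ on exits.
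- The main zone has actions $a_1,\dots,a_k$, with $\ell_{a_i}=0$. The coefficients of $a_i$ are $\Lambda-1$ on the plus rail of $G_i$, $\Lambda+1$ on its minus rail, and $\Lambda$ elsewhere.

The observation set is $\mathcal J\cup\{\mathrm{low},\mathrm{high}\}$. An action $a$ of zone $z$ has $T_a=T_z$ and

$$\begin{aligned}
\Omega_{a,j}&=(\beta c_{aj}/\gamma)\,D_jK_z^{-1}\qquad(j\in\mathcal J),\\
\Omega_{a,\mathrm{low}}&=\big(I-\textstyle\sum_j\Omega_{a,j}\big)\operatorname{diag}(\tfrac14,\tfrac34,\dots,\tfrac34),\\
\Omega_{a,\mathrm{high}}&=\big(I-\textstyle\sum_j\Omega_{a,j}\big)\operatorname{diag}(\tfrac34,\tfrac14,\dots,\tfrac14).
\end{aligned}$$

For small $\beta$ these are valid probabilities. The last two observations multiply the odds by $\frac13+O(\beta)$ and $3+O(\beta)$. Since $T_ab\in\mathcal N$, for small $\beta$ they always lead into the low and high zones, respectively.

The low and high actions never emit the symbols in $\mathcal J$. To make every probability positive, we can split their observation "low" evenly among itself and those symbols, after defining the rewards below. By homogeneity this leaves (1) unchanged, so we ignore the split in the calculations.

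Define the rewards by

$$R_a\cdot b=L_z(b)+\beta\ell_a(b)-\gamma\sum_oL_o(M_{a,o}b).\tag{9}$$

Only $\ell_a$ depends on $\theta$, and it does so affinely. For rational $\beta$, the reward table is thus $R^{(0)}+\theta R^{(1)}$, with both tables rational.

### 4.3 The optimal policy

**Lemma 4** *For all sufficiently small $\beta$, the following holds for every $\theta\in[0,1]$. At a belief in any zone, only actions of that zone are optimal. Moreover, there is a function $B$, independent of $i$, such that*

$$Q^*(b,a_i)=B(b)-\beta\,G_i(\iota b)\qquad(b\in\Delta,\ 1\le i\le k).$$

**Proof:** For an action $a$ of zone $z$, define

$$\hat Q_V(b,a)=L_z(b)+\beta\Big[\ell_a(b)+\sum_{j\in\mathcal J}c_{aj}\,(V-L_j)(D_jN_zb)\Big].\tag{10}$$

Since $\gamma M_{a,j}=\beta c_{aj}D_jN_z$, equations (1) and (9) give

$$Q_V(b,a)=\hat Q_V(b,a)+\gamma\sum_{o\in\{\mathrm{low},\mathrm{high}\}}(V-L_o)(M_{a,o}b).\tag{11}$$

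The operator $V\mapsto\max_a\hat Q_V(\cdot,a)$ has Lipschitz constant $O(\beta)$ in the supremum norm on $\Delta$. For small $\beta$ it has a fixed point $W$, bounded uniformly in $\beta$ and $\theta$. The bracket in (10) is then uniformly bounded at $V=W$. Take $\beta$ so small that $\beta$ times this bracket has absolute value below $\frac12$.

By (8), only a zone's own actions can attain $\max_a\hat Q_W$ in that zone. In particular, $W=L_{\mathrm{low}}$ on the low zone and $W=L_{\mathrm{high}}$ on the high zone. The last sum in (11) therefore vanishes at $V=W$. So $W$ solves the Bellman equation, which gives $W=V^*$ and $Q^*=\hat Q_W$. This proves the first claim.

For the second, put

$$W_j(y)=(W-L_j)(D_jE(y)),\qquad F_i=W_{(i,+)}-W_{(i,-)},\qquad\Sigma=\Lambda\sum_{j\in\mathcal J}W_j.$$

For the rail $j=(i,\pm)$, evaluate (10) at $D_jE(y)$ and maximize over that rail's actions. By (7),

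$$W_{(i,\pm)}(y)=\beta\,\Phi_i^\pm\big(1,y,\theta,F(\lambda y+t_i)\big)+\beta\,\Sigma(\lambda y+t_i).$$

Subtracting the two equations cancels $\Sigma$ and gives (2). So $F$ is the unique bounded solution of the network. Finally, (10) for the action $a_i$ reads

$$Q^*(b,a_i)=L_{\mathrm{main}}(b)+\beta\,\Sigma(\iota b)-\beta\,G_i(\iota b).\qquad∎$$

**Theorem 1** *Fix $n\ge2$, $k\ge1$ and rational $\gamma,\epsilon\in(0,1)$. There is a family of $n$-state POMDPs with discount $\gamma$, distinguished actions $a_1,\dots,a_k$, and rewards $R^{(0)}+\theta R^{(1)}$ for $\theta\in[0,1]$. All data other than $\theta$ are fixed and rational, and the following hold.*

*(a) All transition and observation probabilities are positive. Any two next-state distributions, for any states and actions, are within $\epsilon$ in $L_1$.*

*(b) Let $C_1,\dots,C_k$ be any closed sets with union $\Delta$. For some $\theta$, the optimal actions at every belief with $b(1)\le1-\epsilon$ are exactly*

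$$\{a_i:b\in C_i\},$$

*and no $a_i$ is optimal anywhere outside $C_i$. If the sets are effectively closed, such a $\theta$ can be taken rational, and can be computed from programs for the sets.*

*(c) For every $\theta$ and every policy optimal from $b_0$, the closure of the set of beliefs reached with positive probability contains $\Delta_\epsilon$.*

**Proof:** Use the model above, with a rational $\beta$ small enough for Lemmas 3 and 4. Part (a) holds because all transition columns lie in $\mathcal N$ and all observation probabilities were made positive.

For (b), choose open sets $U_i\subseteq\mathbb R^m$ such that $\iota b\in U_i$ exactly when $b\notin C_i$. In the effective case, rescale the enumerated boxes. Take $\theta$ from Lemma 3. Then $G_i(\iota b)\ge0$, with equality exactly on $C_i$. The $C_i$ cover $\Delta$, so by Lemma 4 the best of $a_1,\dots,a_k$ at any belief $b$ are those with $b\in C_i$. If $b(1)\le1-\epsilon$, then $b$ lies in the main zone, where no other action is optimal.

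For (c), let $b_0$ be proportional to $D_jE(0)$, for a rail $j$ with shift $0$. At a belief proportional to $D_jE(y)$, for any rail $j$, every optimal action belongs to that rail. Each observation $j'\in\mathcal J$ has positive probability. By (7), it leads to a belief proportional to $D_{j'}E(\lambda y+t_j)$.

Passing through a rail with shift $0$ and then one with shift $t_d$ therefore replaces $y$ by $\phi_d(y)$. Ending with an exit $j'$, the policy reaches $D_{j'}E(\phi_u(0))$, up to normalization, for every nonempty address word $u$. The closure of the points $\phi_u(0)$ contains $\frac14Y$, and the exits were chosen to cover $\Delta_\epsilon$. ∎

**Theorem 2** *Fix $n\ge2$ and a rational $\gamma\in(0,1)$. A set $C\subseteq\Delta$ is the region of an action in some $n$-state POMDP with discount $\gamma$ if and only if it is closed and either omits a corner or equals $\Delta$. The POMDP can be taken rational if and only if, in addition, $C$ is effectively closed.*

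**Proof:** Necessity is Lemma 1. The set $\Delta$ is the region in any model with one action. Otherwise, relabel the states so that $e_1\notin C$. Since $C$ is closed, it lies in $\{b:b(1)\le1-\epsilon\}$ for some rational $\epsilon\in(0,1)$. Apply Theorem 1(b) with $C_1=C$ and $C_2=\Delta$. The region of $a_1$ is exactly $C$. ∎

## 5 Consequences for planning

### 5.1 Shapes and thresholds

The usual Cantor sets of positive length are effectively closed. So is the Mandelbrot set, since an escaping orbit can be certified on a small box of parameters. By Theorem 2, scaled copies of these sets are regions of rational POMDPs with two and three states, respectively.

These shapes do not depend on extensive ties. In Theorem 1, take $C_2$ to be the closure of $\Delta\setminus C_1$, allowing a real $\theta$. In the main zone, the optimal action is then unique away from the boundary of $C_1$.

For two states, identify $b$ with $b(1)$. Call $p\in(0,1)$ a *switching point* if one action is uniquely optimal just to its left and another is uniquely optimal just to its right.

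**Corollary 1** *The switching points of rational two-state POMDPs are exactly the computable reals in $(0,1)$.*

**Proof:** If $p$ is computable, then $[0,p]$ and $[p,1]$ are effectively closed. Apply Theorem 1 with $\epsilon<1-p$.

Conversely, fix a small rational interval around a switching point. Approximate the difference between the two action values at both trisection points in parallel. At least one difference is nonzero, so its sign is eventually found. This shrinks the interval by at least a third, and the step can be repeated. ∎

### 5.2 Limits of point-based policies

An *α-vector policy* is a finite set of distinct vectors, each labeled with an action. At each belief it plays the label of a maximizing vector. PBVI returns such a policy, with at most one vector per belief point. For a two-state model, let $N(\delta)$ be the least size of an α-vector policy whose action is optimal outside a set of beliefs of length at most $\delta$.

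**Corollary 2** *Take the family of Theorem 1 with $n=k=2$ and $\epsilon\le\frac13$.*

*(a) No algorithm, given a rational $\theta\in[0,1]$, always returns an optimal action at the uniform belief.*

*(b) For one fixed rational $\theta$, no policy optimal from $b_0$ is computable, and $N(\delta)$ is bounded by no computable function of the rational $\delta>0$.*

**Proof:** We use the existence of disjoint enumerable sets $A_1,A_2\subseteq\mathbb N$ such that no decidable set contains $A_1$ and avoids $A_2$ [Rogers, 1967].

For (a), given $\nu\in\mathbb N$, let $C_i$ be empty if $\nu\in A_i$, and let it be $\Delta$ otherwise. These sets cover $\Delta$, and programs for them can be computed from $\nu$. In the resulting model, the only optimal action at the uniform belief is $a_2$ if $\nu\in A_1$, and $a_1$ if $\nu\in A_2$. An algorithm for optimal actions would separate the two sets.

For (b), take computable sequences $H_\nu,H'_\nu$ of rational open intervals in $[\frac13,\frac23]$, all pairwise disjoint. Start with $C_1=C_2=\Delta$ and make two kinds of removals.

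- If $\nu\in A_i$, remove $H_\nu$ from $C_i$.
- If Turing machine $\nu$ halts after $t\ge1$ steps, divide $H'_\nu$ into $4t$ equal open stripes. Remove these alternately from $C_1$ and $C_2$.

The result is an effectively closed cover, so Theorem 1 supplies a rational $\theta$.

Suppose that an optimal policy were computable. Given $\nu$, follow it along all observation sequences until a belief in $H_\nu$ appears. The beliefs are rational, and the search ends by Theorem 1(c). The action chosen there would separate $A_1$ from $A_2$.

Next, suppose that machine $\nu$ halts after $t$ steps. A policy with at most $t$ vectors has at most $t-1$ breakpoints. Group the stripes into $2t$ adjacent pairs. More than $t$ pairs have no breakpoint in the interior of the interval they span. In each such pair the policy is wrong on a whole stripe. Hence $N(|H'_\nu|/4)>t$, and a computable bound on $N$ would decide the halting problem. ∎

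In the same model, the error bound of Pineau *et al.* [2003] shows that $O(1/\delta)$ evenly spaced belief points suffice to approximate the *value* within $\delta$. The two statements are compatible because, by (6), a signal produced after $t$ steps has height $\beta^{2t+1}$. The mistakes in Corollary 2 cost very little reward.

## 6 Related work

The shape of policy regions is a classical subject. Ross [1971] found a two-state inspection problem in which one action is optimal on two separate intervals. Sondik [1978] studied finitely transient policies, whose values remain piecewise linear over an infinite horizon. Lovejoy [1987] gave conditions for convex regions, and Krishnamurthy [2015] surveys conditions for monotone and threshold policies. These works give examples or sufficient conditions. Theorem 2 describes all regions that can occur, and we know of no earlier such characterization. Lemma 1 is elementary and may well be known.

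Madani *et al.* [2003] proved infinite-horizon planning undecidable by reduction from probabilistic automata. Rote [2024] reduced the size of undecidable automata to seven states, or six with rational output values, using fixed positive matrices. Chatterjee *et al.* [2024] showed that exact long-run values remain undecidable under ergodicity assumptions. Reductions from automata keep the computation in the coordinates of the belief. Ours keeps it in the value function, which is why two rapidly mixing states suffice.

Several ingredients are borrowed. Encoding words as positions under piecewise affine maps goes back at least to Moore [1990]. Reading an arbitrary bit stream from one real parameter in a Cantor set is due to Siegelmann and Sontag [1994]. Balaji *et al.* [2019] used offsets to remove subtraction from programs with maxima and sums, and embedded such programs in MDP value iteration. The additions here are the disjoint signals that hold a whole computation in one fixed point, and their realization without extra hidden states.

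In economics, Boldrin and Montrucchio [1986] showed that arbitrary smooth dynamics can be optimal in a concave growth model when discounting is strong enough. They choose an entire return function to fit the policy. In Theorem 1 the discount is prescribed, the model is finite, and one scalar is free.

Efficient approximation is possible when the reachable beliefs have a small cover [Hsu *et al.*, 2007], and quasipolynomial approximation is possible when observations are informative [Golowich *et al.*, 2022]. Those guarantees concern reward, and our results do not affect them.

## 7 Conclusion

This paper characterizes the policy regions of discounted POMDPs for every number of states from two upward. Apart from closedness, the condition on corners, and effectiveness for rational data, they are unrestricted. The curse of history alone can therefore make an optimal policy uncomputable. This happens with two states, under rapid mixing, and on the beliefs that the optimal policy itself reaches.

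The construction uses many auxiliary actions and observations, and relies on exact cancellations among its parameters. It does not describe typical models. It also leaves open which regions can occur with only two actions, or when the transition matrix is exactly the same for every action.
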